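# Finding and Certifying the Global Optimum in Few-Shot Linear Representation Learning with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear representation learning is posed as a rank-$r$ least squares problem over $q$ tasks, each with $m\le n$ samples in dimension $n$. We ask when this non-convex problem can be solved, and when a solution can be proved optimal, as an exact convex relaxation would do.

For Gaussian features, incoherent and diverse tasks, small noise and $m\gtrsim r+\log(nq)$, we find the global minimizer in polynomial time from about $n/m$ tasks. If also $m\gtrsim r^{1+1/j}$ for an integer $j$, we certify it from about $(n/m)^{2j}$ tasks.

We prove a matching lower bound for low-degree polynomials. If $m\lesssim r^{1+1/(j-1)}$ and there are fewer tasks, they cannot distinguish the noisy model from one whose optimum is zero. This needs $r\ge2$, and $r$ at least polylogarithmic when $j\ge 2$. For fixed $j$, the task counts omit factors polynomial in $r$, the degree and $\log n$.

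When $m$ is a large constant times $r$ and $\log^2n\le r\le n^{o(1)}$, both certification bounds are $n^{\Theta(\log r)}$, although $n^{1+o(1)}$ tasks suffice to find the optimum.

## 1. Introduction

A representation shared by many tasks lets a new task be learned from a few samples. Du, Hu, Kakade, Lee and Lei (2020) made this precise for linear representations. Their guarantees concern the global minimizer of the non-convex problem (1) below, which they suggested approaching through a convex relaxation.

Singh and Vaswani (2024) begin their work on Byzantine-resilient few-shot learning by noting that no guarantee connects the relaxation's solution to that of (1). They go on to estimate the true representation directly. With noise, however, a good estimate need not minimize (1), and the data need not reveal whether it does.

This leaves two questions. Can (1) be solved efficiently from few samples? Can the solution be verified? We show that the first takes a nearly linear number of samples. For the second, we give an algorithm and a low-degree lower bound that share the exponents $n^2,n^4,n^6,\dots$, which increase as $m$ decreases towards $r$.

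### 1.1. Contributions

1. **Solving (1).** Assume Gaussian features, diverse tasks, small noise and $m\gtrsim r+\log(nq)$. Theorem 2.1 computes the global minimizer to any accuracy from a number of samples nearly linear in $n$. It uses no sample splitting.
2. **Certifying the solution.** Theorem 3.1 gives a lower bound on the optimum that is valid for every input. In the setting above it is tight once $m\gtrsim r^{1+1/j}$ and $q\ge(Cr^2n/m)^{2j}\log n$.
3. **A matching low-degree lower bound.** Theorem 4.1 hides a perfect rank-$r$ fit in the features while preserving their first $4j-1$ moments. It applies at every positive noise level, for $r\ge2$ and under conditions on $m,r$ when $j\ge2$.

| Samples per task $m$ | Tasks sufficient to find the optimum | Tasks to certify it (algorithm and low-degree bound) |
|---|---|---|
| $n^a$, $0<a<1$ | $n^{1-a+o(1)}$ | $n^{2-2a+o(1)}$ |
| $r^{1+\gamma}$, $\frac1j<\gamma<\frac1{j-1}$ | $n^{1+o(1)}$ | $n^{2j+o(1)}$ |
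| large constant times $r$ | $n^{1+o(1)}$ | $n^{\Theta(\log r)}$ |

*Table 1: Thresholds in the setting of Corollary 4.3, where $\log^2n\le r\le n^{o(1)}$.*

Theorem 4.1 is an unconditional statement about polynomials. Reading it as a barrier for all polynomial-time relaxations requires the low-degree heuristic, which we do not prove.

### 1.2. Related Work

Estimation in this model is well understood. Efficient methods appear in Tripuraneni, Jin and Jordan (2021), Collins et al. (2021), Nayer and Vaswani (2023), and Ding, Du and Fang (2026). Sharp rates appear in Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026). Convex estimators are analyzed by Boursier, Konobeev and Flammarion (2022) and Lee et al. (2023).

Closest to Theorem 2.1 is the result of Tripuraneni et al. that local minima of a regularized form of (1) are statistically accurate. To our knowledge, none of these works computes or certifies the minimizer of (1) with noise and $m<n$.

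We borrow several techniques:

- Solving and then certifying follows Bandeira (2016).
- Leave-one-out arguments are surveyed by Chen et al. (2021).
- Certifying moments through tensor powers goes back to Barak et al. (2012) and Kothari, Steinhardt and Steurer (2018).
- Deriving hardness of certification from a hidden solution follows Bandeira, Kunisky and Wein (2020).
- Hiding a moment-matched distribution in random directions is due to Diakonikolas, Kane and Stewart (2017). Mao and Wein (2021) give a low-degree analysis.

The ingredients specific to (1) are the optimality criterion in Lemma 2.2 and the rank-deficient, moment-matched ensemble in Lemma 4.2.

### 1.3. Problem Set up

For $k\in[q]$ we observe an $m\times n$ matrix $X_k$ and
$$y_k=X_kU^*b_k^*+v_k .$$
The $n\times r$ matrix $U^*$ has orthonormal columns. The entries of the $X_k$ are $N(0,1)$, those of the $v_k$ are $N(0,\sigma^2)$, and all are independent. The problem is
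$$\mathrm{OPT}=\inf_{U\in\mathbb R^{n\times r},\ b_k\in\mathbb R^r}\ \sum_{k=1}^q\|y_k-X_kUb_k\|^2.\tag{1}$$

A *certifier* is an algorithm whose output is at most OPT on every input. The value of a relaxation of (1) is such an output, and the relaxation is exact when this value equals OPT.

If $\sigma>0$ and $mq>r(n+q)$, then $\mathrm{OPT}>0$ almost surely. Indeed, given the features, the fitted values form a semialgebraic set of dimension at most $r(n+q)$, whose closure is null.

Write $\operatorname{avg}$ and $\operatorname{Var}_k$ for the empirical mean and variance over $k$. The norm $\|\cdot\|$ is the spectral norm, and $SD_F(U,U')=\|(I-UU^\top)U'\|_F$ for orthonormal $U,U'$.

**Assumption 1 (incoherent, diverse tasks).** For known $\beta,K\ge1$ and all symmetric $A$,
$$\max_k\|b_k^*\|\le\beta,\qquad \operatorname{avg}\,b_k^*b_k^{*\top}\succeq I,\qquad \operatorname{Var}_k(b_k^{*\top}Ab_k^*)\le K\|A\|_F^2 .$$

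The middle condition fixes the scale and implies $\beta^2\ge r$. In the notation of Singh and Vaswani, $\beta=\mu\kappa\sqrt r$. Sufficiently many well-conditioned Gaussian vectors $b_k^*$ satisfy the assumption with $K=O(1)$ and $\beta^2=O(r+\log q)$.

Constants $c,C$ depend only on $K$, and are numerical in Section 4. Running times count real arithmetic operations and eigendecompositions. "Whp" means with probability at least $1-n^{-11}$.

Besides Gaussian concentration and the Davis–Kahan theorem, we use two facts (Vershynin, 2018).

- An $a\times b$ standard Gaussian matrix with $a\ge b$ has singular values in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.
- (Matrix Bernstein.) Let $Y_k$ be independent symmetric $d\times d$ matrices with $\|Y_k\|\le R$ and $\|\operatorname{avg}\mathbb EY_k^2\|\le v$. Then $\|\operatorname{avg}(Y_k-\mathbb EY_k)\|\le C(\sqrt{vt/q}+Rt/q)$ with probability at least $1-2de^{-t}$.

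## 2. Solving the Representation Learning Problem

### 2.1. Algorithm and Guarantee

In Sections 2 and 3, divide $X_k,y_k,v_k$ by $\sqrt m$. Let $\Pi(Z)$ be the projection onto the orthogonal complement of the range of $Z$. Define
$$F(U)=\operatorname{avg}\,y_k^\top\Pi(X_kU)y_k,\qquad b_k(U)=(X_kU)^\dagger y_k .$$
The function $F$ depends only on the span of $U$, and $F_*:=\inf F=\mathrm{OPT}/(mq)$. Put
$$\|H\|_X=\max\{\|H\|_F,\ \max_k\|X_kH\|\},\qquad \rho=c_1/\beta^3,$$
where $c_1$ is a small constant.

**Algorithm 1 (Solve).**

1. Let $U_0$ contain the top $r$ eigenvectors of $\Phi=\operatorname{avg}z_kz_k^\top$, where $z_k=X_k^\top y_k$.
2. Minimize $F(U_0+H)$ subject to $U_0^\top H=0$ and $\|H\|_X\le\rho/10$, by the ellipsoid method.
3. Output $U=(U_0+H)(I+H^\top H)^{-1/2}$ and the vectors $b_k(U)$.

**Theorem 2.1.** Suppose that Assumption 1 holds and
$$\sigma\le c/\beta^2,\qquad C(r+\log(nq))\le m\le n,\qquad mq\ge C\beta^{12}n\log n .$$
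Then, with probability at least $1-n^{-10}$:

- Problem (1) has a unique minimizing subspace $\hat U$, and $SD_F(\hat U,U^*)\le C\sigma\beta\sqrt{n/(mq)}$.
- Step 2 is a convex program. For any $\varepsilon\in(0,1)$, Algorithm 1 attains $F(U)\le F_*+\varepsilon$ and $4\|\nabla F(U)\|_F^2\le\varepsilon$ in time $\mathrm{poly}(n,q,\log(1/\varepsilon))$.

Step 2 restricts (1) rather than relaxing it, so it supplies no lower bound on OPT.

### 2.2. A Criterion for Global Optimality

This subsection is deterministic. Let $\delta=c_0/\beta^2$ for a small numerical $c_0$.

Call the features *spread* if every orthonormal $W\in\mathbb R^{n\times2r}$ satisfies:

- **(S1)** $\sigma_{\min}(X_kW)\ge1/2$ for all but at most $q/(128K)$ tasks.
- **(S2)** $\operatorname{avg}\|X_kW\|^2\min(1,\delta\|X_kW\|)\le100\delta$.

Call an orthonormal $U\in\mathbb R^{n\times r}$ *regular* if, with $b_k=b_k(U)$:

- **(R1)** For all $k$, $\|y_k\|\le3\beta$ and the singular values of $X_kU$ lie in $[1/2,2]$.
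- **(R2)** $\operatorname{avg}b_kb_k^\top\succeq I/2$, and $\operatorname{Var}_k(b_k^\top Ab_k)\le4K\|A\|_F^2$ for all symmetric $A$.
- **(R3)** $F(U)\le\delta^2/128$.
- **(R4)** $\nabla^2F(U)[H,H]\ge\|H\|_F^2/4$ whenever $U^\top H=0$.

**Lemma 2.2.** If the features are spread and $U$ is regular, then
$$F_*\ge F(U)-4\|\nabla F(U)\|_F^2 .$$
If also $\nabla F(U)=0$, the span of $U$ is the unique minimizer.

*Proof.* Let $U'$ be orthonormal with $F(U')\le F(U)$. We first show that it is close to $U$.

Put $h_k=U'b_k(U')-Ub_k$. The triangle inequality gives $\operatorname{avg}\|X_kh_k\|^2\le4F(U)$. Also
$$\|h_k\|^2\ge d_k:=b_k^\top Ab_k,\qquad A:=U^\top(I-U'U'^\top)U\succeq0 .$$
By (R2), $\bar d:=\operatorname{avg}d_k\ge\operatorname{tr}(A)/2$ and $\operatorname{avg}d_k^2\le17K\bar d^2$.

Apply (S1) to a $W$ whose span contains $U$ and $U'$. By Cauchy–Schwarz, the exceptional tasks contribute at most $\bar d/2$ to $\bar d$. Therefore
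$$4F(U)\ge\bar d/8\ge\operatorname{tr}(A)/16 ,$$
and (R3) gives $\operatorname{tr}A\le\delta^2/2$. This trace is the sum of the squared sines of the principal angles. So the span of $U'$ has a basis $U+H$ with $U^\top H=0$ and $\|H\|_F\le\delta$.

Some matrices $X_k(U+H)$ may still be singular, so we need a Taylor bound that tolerates this. The formula $\Pi(Z)=I-Z(Z^\top Z)^{-1}Z^\top$ shows that, when the singular values of $Z$ lie in $[1/4,3]$,
$$\|\mathrm d^i\Pi(Z)[E_1,\dots,E_i]\|\le C\|E_1\|\cdots\|E_i\|\qquad(i\le3),\tag{2}$$
with $C$ numerical. Let $T_k$ be the second-order Taylor polynomial of $E\mapsto y_k^\top\Pi(X_kU+E)y_k$ at zero. Then, for every $E$,
$$y_k^\top\Pi(X_kU+E)y_k\ge T_k(E)-C\beta^2\|E\|^2\min(1,\|E\|).$$
For $\|E\|\le1/4$ this is Taylor's theorem. For $\|E\|>1/4$ and large $C$, the right side is negative by (2), while the left side is nonnegative.

Set $E=X_kH$ and average. By (S2), the remainder is at most $100C\beta^2\delta\|H\|^2\le\|H\|_F^2/16$. With (R4), this gives
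$$F(U')\ge F(U)-\|\nabla F(U)\|_F\|H\|_F+\|H\|_F^2/16 .$$
Both claims follow. ∎

### 2.3. Proof of Theorem 2.1

Let $\zeta=\beta^2\sqrt{n\log n/(mq)}$. The hypotheses make $\beta\zeta/\rho$ as small a constant as we wish. They also give $\beta^2n/(mq)\le\zeta$ and $q\ge\beta^{12}$.

Whp, $\|\operatorname{avg}X_k^\top X_k\|\le2$ and, for all $k$,
$$\|X_k\|\le3\sqrt{n/m},\qquad \tfrac34\le\sigma_{\min}(X_kU^*)\le\|X_kU^*\|\le\tfrac54,\qquad\|v_k\|\le2\sigma.\tag{3}$$
In particular $\|y_k\|\le3\beta$. If $H$ has rank at most $2r$ and is independent of $X_k$, then
$$\|X_kH\|\le2\|H\|\quad\text{with probability at least }1-e^{-cm}.\tag{4}$$
We may take a union bound of (4) over $k$.

When applying Bernstein below, we replace a summand by zero if its task violates (3). By Cauchy–Schwarz this changes its mean by at most $C\beta^2e^{-cm}\le\zeta$.

**Step 1: the features are spread.** Put $\eta_0=\min\{\delta,1/(2048K)\}$ and
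$$\psi(Z)=\max\{0,\ \|Z\|-2,\ \tfrac34-\sigma_{\min}(Z)\},\qquad \Psi(W)^2=\operatorname{avg}\psi(X_kW)^2 .$$
For fixed $W$, $\mathbb E\Psi^2\le Ce^{-cm}\le\eta_0/16$. The function $\Psi$ is $(mq)^{-1/2}$-Lipschitz in the underlying standard Gaussians. Hence $\Pr(\Psi>\sqrt{\eta_0}/2)\le e^{-mq\eta_0/32}$.

Under (3), $\Psi$ is $3\sqrt n$-Lipschitz in $W$. A net of size $(Cn/\eta_0)^{nr}$ then gives $\Psi(W)^2\le\eta_0$ for all $W$, whp. Markov's inequality yields (S1). The inequality $x^2\min(1,\delta x)\le64\delta+4(x-2)_+^2$ yields (S2).

**Step 2: points near $U^*$ are regular.** Let $\|U-U^*\|_X\le\rho$. Condition (R1) follows from (3). Moreover,
$$\|y_k-X_kUb_k^*\|\le2\sigma+\rho\beta\le c/\beta^2 .$$
This gives (R3) and $\|b_k(U)-b_k^*\|\le2c/\beta^2$. Replacing $b_k^*$ by $b_k(U)$ therefore changes $b_k^{*\top}Ab_k^*$ by at most $\|A\|_F$, and (R2) follows from Assumption 1.

With the noise removed, the Hessian at $U^*$ is the form
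$$H\mapsto2\operatorname{avg}\|\Pi(X_kU^*)X_kHb_k^*\|^2 .$$
It depends only on $H_\perp=(I-U^*U^{*\top})H$, and its mean is at least $2(1-r/m)\|H_\perp\|_F^2$. Bernstein, with $R=C\beta^2n/m$ and $v=C\beta^4n/m$, shows that it is at least $\|H_\perp\|_F^2$, whp.

By (2), restoring the noise and moving to $U$ change this form by at most $C(\sigma\beta+\rho\beta^2)\|H\|_F^2$. Hence
$$\nabla^2F(U)[H,H]\ge\|H\|_F^2/4\qquad\text{if }\|U^{*\top}H\|_F\le\|H\|_F/2.\tag{5}$$
So every orthonormal $U$ in this neighbourhood is regular.

Let $F^{(k)}$ be $F$ with term $k$ deleted. That term contributes at most $C\zeta\|H\|_F^2$ to the Hessian at $U^*$. Thus (5) also holds for $F^{(k)}$, with no restriction on $X_k(U-U^*)$.

**Step 3: the initialization.** We have
$$\mathbb E\Phi=(1+1/m)\,U^*(\operatorname{avg}b_k^*b_k^{*\top})U^{*\top}+sI$$
for a scalar $s$, so the eigengap is at least one. Bernstein gives $\|\Phi-\mathbb E\Phi\|\le C\zeta$, whp.

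Let $P_0,P^{(k)},P^*$ project onto the top $r$ eigenspaces of $\Phi$, $\Phi-z_kz_k^\top/q$ and $\mathbb E\Phi$. By Davis–Kahan, $P_0$ and $P^{(k)}$ are within $C\zeta$ of $P^*$. Since $P^{(k)}$ is independent of task $k$, Davis–Kahan and (4) also give
$$\|P_0-P^{(k)}\|\le\frac2q\|z_k\|\,\|y_k\|\,\|X_kP^{(k)}\|\le\frac{C\beta^2\sqrt{n/m}}q .$$
Apply (3) to $P_0-P^{(k)}$ and (4) to $P^{(k)}-P^*$. This gives $\|X_k(P_0-P^*)\|\le C\zeta$.

The program in Algorithm 1 is invariant under rotations of the basis $U_0$. We may thus take $U_0=P_0U^*(U^{*\top}P_0U^*)^{-1/2}$, for which $\|U_0-U^*\|_X\le C\beta\zeta$.

**Step 4: a nearby stationary point.** Let $\hat H$ minimize $F(U^*+H)$ over
$$\mathcal K=\{H:\ U^{*\top}H=0,\ \|H\|_X\le\rho\}.$$
Let $H^{(k)}$ minimize $F^{(k)}(U^*+H)$ over the same set with the constraint on $X_kH$ removed. Set $H^{(k)}=0$ if there is no unique minimizer, so that it is always independent of task $k$. Both problems are strongly convex by Step 2.

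We have $\nabla F(U^*)=-2\operatorname{avg}X_k^\top e_k\,b_k(U^*)^\top$, where $e_k=\Pi(X_kU^*)v_k$. Condition on all $X_kU^*$ and $v_k$. In a basis of the complement of $U^*$, this gradient has $n-r$ i.i.d. centered Gaussian rows, each of total variance at most $C\sigma^2\beta^2/(mq)$. So, whp,
$$\|\hat H\|_F\le8\|\nabla F(U^*)\|_F\le C\sigma\beta\sqrt{n/(mq)}\le\zeta.\tag{6}$$

On $\mathcal K$, term $k$ of $F$ is $G$-Lipschitz in Frobenius norm, where $G=C\beta^2\sqrt{n/m}/q$. As in (6), $\|H^{(k)}\|_F\le8(\|\nabla F(U^*)\|_F+G)\le C\zeta$. By (4), $\|X_kH^{(k)}\|\le C\zeta$, so $H^{(k)}\in\mathcal K$. Optimality of the two points now gives
$$\tfrac18\|\hat H-H^{(k)}\|_F^2\le F^{(k)}(U^*+\hat H)-F^{(k)}(U^*+H^{(k)})\le G\|\hat H-H^{(k)}\|_F .$$
Consequently $\|X_k\hat H\|\le C\zeta+24G\sqrt{n/m}\le C\zeta$ for all $k$.

Thus $\hat H$ is in the relative interior of $\mathcal K$. Since $F$ depends only on the span, $\hat U=U^*+\hat H$ is a stationary point of $F$.

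**Step 5: conclusion.** The orthonormalization $\hat U(\hat U^\top\hat U)^{-1/2}$ is regular by Step 2. Lemma 2.2 shows that its span is the unique global minimizer, and (6) bounds its error.

The basis $\hat U(U_0^\top\hat U)^{-1}$ is within $C\beta\zeta$ of $U_0$ in $\|\cdot\|_X$, so it is feasible in Algorithm 1. All feasible points, and their orthonormalizations, lie in the neighbourhood of Step 2. The program is therefore strongly convex by (5). Its feasible set contains a relative Frobenius ball of radius $\rho/(30\sqrt n)$, so the ellipsoid method has the stated running time.

Finally, $\nabla F$ is $C\beta^2$-Lipschitz on that neighbourhood by (2). Strong convexity then gives $\|\nabla F(U)\|_F^2\le C\beta^4(F(U)-F_*)$. ∎

## 3. Certifying Global Optimality

Conditions (R1)–(R4) can be checked by eigenvalue computations. The difficulty is in (S1) and (S2), which quantify over all subspaces.

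Fix an integer $1\le j\le r$. Put $S_k=X_k^\top X_k$ and $M_k=S_k-I$, and let $S,M$ denote these matrices for a fresh Gaussian task. For orthonormal $W\in\mathbb R^{n\times2r}$, define
$$\Lambda=\mathbb E(I+S)^{\otimes2j},\qquad \alpha_0=\mathbb E\operatorname{tr}\big[(W^\top MW)^{2j}\big],\qquad \alpha_1=\mathbb E(1+\chi_m^2/m)^{2j}.$$
These quantities and $\mathbb EM^{\otimes2j}$ depend only on $n,m,r,j$. Wick's formula computes them in time $n^{O(j)}$.

**Algorithm 2 (Certify).** The input is the data and any orthonormal candidate $U$.

1. Compute $\xi=\big\|\Lambda^{-1/2}(\operatorname{avg}M_k^{\otimes2j}-\mathbb EM^{\otimes2j})\Lambda^{-1/2}\big\|$.
2. Check that $\alpha_0+(2r)^{2j}\alpha_1\xi\le\eta:=(3/4)^{2j}/(128K)$.
3. Check (R1)–(R4).
4. If all checks pass, output $F(U)-4\|\nabla F(U)\|_F^2$. Otherwise output $0$.

**Theorem 3.1.** Let $n\ge2r$. Algorithm 2 runs in time $q\,\mathrm{poly}(m)\,n^{O(j)}$, and its output is at most $F_*$ on every input.

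Suppose, in addition to the hypotheses of Theorem 2.1, that
$$m\ge Cr^{1+1/j},\qquad q\ge(Cr^2n/m)^{2j}\log n,$$
where $C$ does not depend on $j$. Then, with probability at least $1-2n^{-10}$, its output for the $U$ of Algorithm 1 is at least $F(U)-\varepsilon$.

The first statement assumes nothing about where the data or the candidate came from. Byzantine participants can cause a check to fail, but cannot obtain a false certificate for the submitted data.

*Proof. Validity.* Let $w_1,\dots,w_{2r}$ be the columns of $W$. With cyclic indices,
$$\operatorname{tr}\big[(W^\top MW)^{2j}\big]=\sum_{i_1,\dots,i_{2j}}\Big(\bigotimes_aw_{i_a}\Big)^{\!\top}M^{\otimes2j}\Big(\bigotimes_aw_{i_{a+1}}\Big).$$
By Hölder's inequality, each tensor product $u$ of unit vectors satisfies $u^\top\Lambda u\le\alpha_1$. There are $(2r)^{2j}$ terms. So the check in step 2 implies
$$\operatorname{avg}\|W^\top M_kW\|^{2j}\le\alpha_0+(2r)^{2j}\alpha_1\xi\le\eta\qquad\text{for every }W .$$
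If $\sigma_{\min}(X_kW)<1/2$, then $\|W^\top M_kW\|>3/4$, so Markov's inequality gives (S1). Jensen's inequality gives $\operatorname{avg}\|X_kW\|^4\le4$, which implies (S2). Now apply Lemma 2.2.

*Success.* The output of Algorithm 1 is regular by Section 2.3, so only step 2 remains. Integrating the singular value tail bound, with $j\le r\le m$, gives
$$\alpha_1\le C^j,\qquad \alpha_0\le2r(Cr/m)^j .$$
The assumption on $m$ makes $\alpha_0\le\eta/2$. It suffices to show that $\xi\le(c/r)^{2j}$.

Let $\mathcal E_k$ be the event $\|S_k\|\le9n/m$. It fails with probability at most $2e^{-n/2}$. On $\mathcal E_k$,
$$\|M_k\|\le9n/m,\qquad M_k^2\preceq(9n/m)(I+S_k).$$
Put $R=(9n/m)^{2j}$ and $Y_k=1_{\mathcal E_k}\Lambda^{-1/2}M_k^{\otimes2j}\Lambda^{-1/2}$. Since $\Lambda\succeq I$, we have $\|Y_k\|\le R$ and
$$\mathbb EY_k^2\preceq\Lambda^{-1/2}\,\mathbb E\big[1_{\mathcal E_k}(M_k^2)^{\otimes2j}\big]\,\Lambda^{-1/2}\preceq RI .$$
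Bernstein in dimension $n^{2j}$ bounds the deviation of $\operatorname{avg}Y_k$ by $C\sqrt{Rj\log n/q}$, whp.

Truncation changes the mean by at most $(Cn/m)^{2j}e^{-n/4}\le(Cn/m)^{2j}/q$, and all $\mathcal E_k$ hold whp. The assumption on $q$ now gives $\xi\le(c/r)^{2j}$. ∎

## 4. A Matching Low-Degree Lower Bound

We return to the unnormalized data. Fix any $U^*$, any $b_k^*$ and any $\sigma>0$. Let $\mathbb P_0$ be the law of the data. The test polynomials below may depend on these parameters.

**Theorem 4.1.** Let $2\le r<m\le n$ and $n\ge4r$. Suppose that either $j=1$, or
$$j\ge2,\qquad m\le c\,r^{1+1/(j-1)},\qquad r\ge Cj^2\log(nq).$$
Then there is a law $\mathbb P_1$ of the data with the following properties.

1. Under $\mathbb P_1$, $\mathrm{OPT}=0$ with probability at least $1-n^{-10}$.
2. If $\theta:=q\big(Cmr^2(r+D)/n\big)^{2j}\le1$, then every polynomial $p$ of degree at most $D$ in the data satisfies
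$$|\mathbb E_1p-\mathbb E_0p|^2\le2\theta\operatorname{Var}_0(p).$$

Under $\mathbb P_1$, a certifier outputs a positive number with probability at most $n^{-10}$. So a relaxation whose value is usually positive under $\mathbb P_0$ distinguishes the two laws. When $\theta\to0$, the theorem shows that degree-$D$ polynomials have vanishing advantage at this task.

### 4.1. Hiding a Zero Singular Value

Put $m'=m-1$.

**Lemma 4.2.** Under the hypotheses of Theorem 4.1, there is a random $m'\times r$ matrix $Z$ such that:

- its law is invariant under left and right orthogonal transformations;
- $\|Z\|_F^2\sim\chi^2_{m'r}$;
- its moments of degree at most $4j-1$ equal those of a standard Gaussian matrix;
- it has rank less than $r$ with probability at least $1-(nq)^{-10}$.

*Proof.* Let $\ell=2j-1$. Draw the squared singular values $\lambda_1,\dots,\lambda_r$ of a standard Gaussian matrix. We will move one of them to zero, keeping all of them nonnegative and preserving their first $\ell$ power sums. We then attach independent uniformly random singular vectors.

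This preserves the required moments. Indeed, average a polynomial of degree at most $4j-1$ over left and right orthogonal transformations. The result is symmetric and even in the singular values. It is thus a symmetric polynomial of degree at most $\ell$ in the $\lambda_i$, and so is determined by those power sums.

For $j=1$, replace $(\lambda_1,\lambda_2)$ by $(0,\lambda_1+\lambda_2)$. For $j\ge2$, work with $x_i=(\lambda_i-m')/\sqrt{m'r}$. It is equivalent to preserve the first $\ell$ power sums of the $x_i$.

*The $x_i$ are spread out.* For $a=0,\dots,\ell$, let $I_a$ be the interval of radius $1/(8\ell)$ about $a/\ell$. We claim that each $I_a$ contains at least $g=\lceil cr/\ell^2\rceil\ge2$ of the $x_i$, except with probability $(nq)^{-10}$.

The $\lambda_i$ have the law of the eigenvalues of $BB^\top$, where $B$ is $r\times r$ lower bidiagonal with independent entries $B_{ii}\sim\chi_{m'-i+1}$ and $B_{i+1,i}\sim\chi_{r-i}$ (Dumitriu and Edelman, 2002). Let $e=c'/\ell$ with $c'$ small, and $b=\lfloor er\rfloor$. Outside an event of probability $Cr\exp(-cr/\ell^2)\le(nq)^{-10}$,
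$$|B_{ii}-\sqrt{m'}|\le3e\sqrt r,\qquad|B_{i+1,i}-\sqrt r|\le3e\sqrt r\qquad(i\le b+1).$$

Consider the principal block of $(BB^\top-m'I)/\sqrt{m'r}$ on indices $2,\dots,b+1$. It is within $Ce$ in norm of the tridiagonal matrix with diagonal $\sqrt{r/m'}$ and off-diagonal $1$. The latter has eigenvalues
$$\sqrt{r/m'}+2\cos\frac{\pi i}{b+1},\qquad i\in[b],$$
which cover $[-1/2,3/2]$ with gaps at most $2\pi/b$. So the block has at least $cb/\ell$ eigenvalues in each $I_a$. Detaching the block is a perturbation of rank at most four, which changes each count by at most eight. This proves the claim. On the exceptional event, leave the $\lambda_i$ unchanged.

*The deformation.* Replace two points of $I_0$ by $\pm\sqrt{m'/r}$. These correspond to $\lambda=0$ and $\lambda=2m'$. Their odd powers cancel, and the largest even degree to be matched is $2j-2$. Each of the first $\ell$ power sums therefore changes by at most $4(m/r)^{j-1}$.

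To undo these changes, select $g$ points from each $I_a$, $a\in[\ell]$, and shift group $a$ by $s_a$, where $\|s\|\le1/(8\ell)$. The shifted points remain positive. Let $f(s)\in\mathbb R^\ell$ be the resulting change in the power sums, divided by $g$. We must solve $f(s)=w$ for a vector with
$$\|w\|\le4\sqrt\ell\,(m/r)^{j-1}/g .$$

Let $J(s)$ be the Jacobian of $f$. For $u\in\mathbb R^\ell$, put $p_u(x)=\sum_{d=1}^\ell d\,u_dx^{d-1}$. Then $(J^\top u)_a$ is the average of $p_u$ over shifted group $a$. By the intermediate value theorem, it equals $p_u(t_a)$ for some $t_a$ within $1/(4\ell)$ of $a/\ell$.

These points satisfy $|t_a|\le2$ and $|t_a-t_{a'}|\ge|a-a'|/(2\ell)$. Lagrange interpolation bounds the sum of the absolute coefficients of $p_u$, and gives
$$\|u\|\le\|J^\top u\|\sum_{a=1}^\ell\frac{(6\ell)^{\ell-1}}{(a-1)!\,(\ell-a)!}=\|J^\top u\|\frac{(12\ell)^{\ell-1}}{(\ell-1)!}\le33^\ell\|J^\top u\| .$$
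So $\|J(s)^{-1}\|\le33^\ell$ throughout the ball.

The hypothesis gives $(m/r)^{j-1}\le c^{j-1}r$, and $\ell\le3(j-1)$. For small $c$ it follows that $33^\ell\|w\|<1/(8\ell)$. The solution of $\dot s=J(s)^{-1}w$, $s(0)=0$, therefore stays in the ball until time one. At that time $f(s)=w$. ∎

### 4.2. Proof of Theorem 4.1

**The planted law.** Let $U_\perp$ be an orthonormal basis of the complement of $U^*$. Let $\hat y_k=y_k/\|y_k\|$, and let $Q_k$ be an orthonormal basis of $y_k^\perp$. Under $\mathbb P_0$,
$$X_kU_\perp=\hat y_kg_k^\top+Q_kG_k ,$$
where $g_k\in\mathbb R^{n-r}$ and $G_k\in\mathbb R^{m'\times(n-r)}$ are standard Gaussian. They are independent of each other and of $(X_kU^*,y_k)$.

To define $\mathbb P_1$, change only the $G_k$. Draw one uniformly random orthonormal $W\in\mathbb R^{(n-r)\times r}$ and independent copies $Z_k$ from Lemma 4.2. Replace $G_k$ by
$$Z_kW^\top+G_k(I-WW^\top).$$
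With probability at least $1-n^{-10}$, every $Z_k$ has a unit null vector $\phi_k$. Then
$$X_kU_\perp W\phi_k=(g_k^\top W\phi_k)\,\hat y_k ,$$
and the scalar is almost surely nonzero. So the representation $U_\perp W$ fits every task exactly. This proves part 1.

**Reduction to Hermite coefficients.** Condition on all $(X_kU^*,y_k,g_k)$. These variables have the same law in both models and are independent of the $G_k$ in both. After conditioning, $p$ is a polynomial of degree at most $D$ in the $G_k$. By Cauchy–Schwarz, it suffices to prove
$$L:=\sum_{1\le\deg h\le D}(\mathbb E_1h)^2\le2\theta ,$$
where $h$ ranges over the orthonormal Hermite basis in the entries of the $G_k$.

Let $T_d$ be the vector of expectations of the degree-$d$ orthonormal Hermite polynomials in $Z$, viewed as a symmetric tensor. Then $T_0=1$, and Lemma 4.2 gives $T_d=0$ for $1\le d<4j$.

Given $W$, the tasks are independent. The degree-$d$ tensor of each is $J_W^{\otimes d}T_d$, where $J_W$ is the isometry $Z\mapsto ZW^\top$. For an independent copy $W'$ we have $\|J_W^\top J_{W'}\|=\|W^\top W'\|$. Hence
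$$L\le\sum_{1\le d_1+\dots+d_q\le D}\mathbb E\|W^\top W'\|^{d_1+\dots+d_q}\prod_k\|T_{d_k}\|^2 .$$
Concentration on the sphere and a net in $\mathbb R^r$ give $\mathbb E\|W^\top W'\|^d\le\omega^d$ for $d\le D$, where $\omega=C\sqrt{(r+D)/n}$. Therefore
$$L\le\Big(1+\sum_{d\ge4j}\omega^d\|T_d\|^2\Big)^q-1.\tag{7}$$

**Size of the coefficients.** Put $N=m'r$, $t=1/(8r\sqrt m)$ and $s=t/(1-t^2)\le2t$. Let $Z'$ be an independent copy of $Z$, and put $Y=\|Z\|_F^2+\|Z'\|_F^2\sim\chi^2_{2N}$. Mehler's formula gives
$$\sum_dt^d\|T_d\|^2=(1-t^2)^{-N/2}\,\mathbb E\,e^{s\langle Z,Z'\rangle-stY/2}\le2\,\mathbb E\,e^{s\langle Z,Z'\rangle}.$$
Sum and expectation may be exchanged because the series is dominated by a multiple of $e^{tY/2}$.

Replace $Z$ by $OZ$, with $O$ uniformly random orthogonal, and condition on $Z,Z'$. For columns $z_i,z_i'$, the variable $\langle Oz_i,z_i'\rangle$ is sub-Gaussian with parameter $\|z_i\|\|z_i'\|/\sqrt{m'}$. By Hölder's inequality these parameters add, so $\langle OZ,Z'\rangle$ has parameter at most $Y/(2\sqrt{m'})$.

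The event $Y\le8N$ thus contributes at most $\exp(8s^2N^2/m')\le e^{1/2}$ to the expectation. Its complement contributes at most
$$\mathbb E\,e^{Y/8}1_{Y>8N}\le e^{-N}\mathbb E\,e^{Y/4}=(2/e)^N\le1 .$$
It follows that $\sum_dt^d\|T_d\|^2\le6$.

Take the constant in $\theta$ large enough that $6q(\omega/t)^{4j}\le\theta$. Then $\theta\le1$ implies $\omega\le t$, and (7) gives $L\le e^\theta-1\le2\theta$. ∎

### 4.3. The Thresholds

**Corollary 4.3.** Let $n\to\infty$. Suppose that Assumption 1 holds with $K=O(1)$ and $\beta=n^{o(1)}$, that $r\ge\log^2n$, and that $0<\sigma\le c/\beta^2$. Fix $\epsilon>0$.

In each case below, Algorithm 2 certifies the optimum to any accuracy at $q=\lceil q_+\rceil$, in time polynomial in the input size and with probability $1-o(1)$. For $q\le q_-$, Theorem 4.1 holds with $\theta\to0$ for every $D=n^{o(1)}$.

1. If $m=n^a$ for fixed $0<a<1$, then $q_\pm=n^{2-2a\pm\epsilon}$.
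2. If $m=r^{1+\gamma}$ for fixed $\gamma$ with $1/j<\gamma<1/(j-1)$, where $1/0=\infty$, then $q_\pm=n^{2j\pm\epsilon}$.
3. If $m=C_2r$ for a sufficiently large constant $C_2$, then $q_\pm=n^{c_\pm\log r}$ for constants $c_\pm>0$.

In all three cases, Algorithm 1 already finds the optimum at $q=n^{1+o(1)}/m$.

*Proof.* We have $r\le\beta^2=n^{o(1)}$. Apply Theorems 3.1 and 4.1 with $j=1$ in case 1, and with the given $j$ in case 2.

In case 3, apply Theorem 3.1 with $j=\lceil\log_2r\rceil$. Apply Theorem 4.1 with $j=1+\lfloor\log r/\log(C_2/c)\rfloor$.

Throughout, $j=O(\log r)$ and $\log(nq)=O(\log r\log n)$. Since $r\ge\log^2n$, we get $j^2\log(nq)=o(r)$, so the logarithmic side conditions hold. The last claim is Theorem 2.1. ∎

## 5. Conclusions and Future Work

For Gaussian features, diverse tasks and small noise, the assumption that (1) can be solved is correct with a number of samples nearly linear in $n$. Our certificate needs far more, and low-degree polynomials cannot improve its exponent in the regimes of Table 1. Under the low-degree heuristic, when $m=\Theta(r)$ and $\log^2n\le r\le n^{o(1)}$, no efficient relaxation can even prove that the optimum is positive from polynomially many tasks.

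Several questions remain:

- We have not optimized the powers of $r$ and $\beta$, and our algorithms are centralized.
- The lower bound does not cover $r=1$.
- The hidden coefficient vectors are typically $\sqrt m$ times longer than the true ones, so the lower bound does not cover versions of (1) with a tight norm constraint.
- Replacing the low-degree heuristic by a reduction from a standard hardness assumption is open.
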